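# FLAT WINDOWS GIVE THE WORST ASYMPTOTIC VARIANCE INFLATION, UP TO AN ABSOLUTE CONSTANT, FOR DELTA-SEQUENCE ESTIMATORS UNDER DOEBLIN'S CONDITION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Many density estimators have the form $\hat f_{nm}(x)=n^{-1}\sum_{i\le n}\delta_m(x-X_i)$, where $\{\delta_m\}$ is a delta-sequence (Walter and Blum [14]). Markov dependence among the observations may leave the leading term of the variance unchanged (Rosenblatt [12]) or may inflate it (Sköld and Roberts [13]). Prakasa Rao [11] bounded the inflation under Doeblin's condition by a factor which depends on the rate of convergence to equilibrium and not on the shape of $\delta_m$. His first example is the flat window $m\chi_{[0,1/m]}$.

This suggests asking how much the shape can matter. Let $\kappa$ be the largest factor by which dependence inflates the asymptotic variance of a flat window $\chi_B/|B|$, where $B$ ranges over Borel sets. Let $\tau$ be the largest such factor over all shapes, including signed and sharply peaked ones. Can $\tau$ be much larger than $\kappa$?

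We prove that
$$1+\tau\le C(1+\kappa)$$
with an absolute constant $C$. This holds for every stationary Markov process satisfying Doeblin's condition, and more generally whenever Poisson's equation is solvable in $L^2$. Reversibility is not assumed, and the windows may be confined to any prescribed set. For reversible processes and unrestricted windows the best constant is exactly $2$. Without reversibility it is at least $4$. For hidden Markov processes no constant exists.

In the reversible case, $\tau$ is determined by the spectral gap. Cheeger's inequality (Lawler and Sokal [7]) then gives a bound quadratic in $\kappa$. Linear descriptions of the gap in terms of sets are also known, through capacities (Maz'ya [8]; Miller, Walkington and Wang [9]) and through hitting times (Hermon [5]). Our contribution in that case is the sharp constant.

Without reversibility, Chatterjee [2] introduced a relaxation time which controls empirical averages and satisfies a Cheeger inequality, and Hermon [5] treated the corresponding hitting times. These times can exceed $\tau$ by an arbitrary factor (Example 5.1), so they do not decide our question. Huang and Mao [6] gave variational formulas for the asymptotic variance of a given function. We know of no earlier bound for $\tau$ in terms of $\kappa$ alone in the non-reversible case. For the correlation between two $\sigma$-fields, the passage from indicators to general functions is known to cost a logarithm (Peyre [10]).

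## 2. Preliminaries

Let $\{X_n\}$ be a stationary real-valued Markov process with transition operator $P$ and marginal law $\pi$ of density $f$. Norms and inner products refer to $L^2(\pi)$ unless otherwise indicated, and relations between functions hold $\pi$-almost everywhere. Write $\pi g=\int g\,d\pi$ and $L^2_0=\{g:\pi g=0\}$. We assume throughout:

**(A)** $I-P$ has a bounded inverse $G$ on $L_0^2$.

Doeblin's condition $(D_0)$, as used in [11], gives $|P^n(x,B)-\pi(B)|\le r\rho^n$ with $\rho<1$. Then $P^n$ has norm at most $2r^{1/2}\rho^{n/2}$ on $L^2_0$ (Doob [3], p. 222), so (A) holds.

Put $G1=0$. For $g\in L^2$ and $u=Gg$, the martingale decomposition of Gordin and Lifšic [4] is
$$\sum_{i=1}^n(g(X_i)-\pi g)=\sum_{i=1}^n\{u(X_{i+1})-Pu(X_i)\}+u(X_1)-u(X_{n+1}).\tag{2.1}$$
Hence
$$\sigma^2(g):=\lim_{n\to\infty}\frac1n\operatorname{Var}\sum_{i=1}^n g(X_i)=\|u\|^2-\|Pu\|^2=2\langle g,Gg\rangle-\operatorname{Var}g.\tag{2.2}$$
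For $g=\delta_m(x-\cdot)$, the quotient $\sigma^2(g)/\operatorname{Var}g$ is the limit, as $n\to\infty$, of the variance of $\hat f_{nm}(x)$ divided by its variance under independent sampling from $f$.

For a Borel set $U$ with $\pi(U)>0$ define
$$\tau(U)=\sup_{g=0\text{ off }U}\frac{\sigma^2(g)}{\operatorname{Var}g},\qquad \kappa(U)=\sup_{B\subset U}\frac{\sigma^2(\chi_B)}{\pi(B)(1-\pi(B))},$$
where zero denominators are excluded. Clearly $\kappa(U)\le\tau(U)$. We omit $U$ when it is the whole line.

By (2.2), $1+\tau=\|G+G^*\|$. The difficulty is that $G$ and $G^*$ may both be large and nearly cancel, so that they cannot be estimated separately.

## 3. Decomposition of potentials

In this section and the next, $\lesssim$ denotes an inequality up to an absolute constant.

We first change the unit of time. Put
$$L=1+\tau,\qquad A=\frac{G+G^*}{L},\qquad \theta=\frac{1+\kappa}{1+\tau}\le1 .$$
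Then $A$ is positive semidefinite, $A1=0$ and $\|A\|=1$. Our aim is to bound $\theta$ below. By definition $\langle\chi_B,A\chi_B\rangle\le\theta\pi(B)$. Writing $g_+$ and $g_-$ as mixtures of indicators and using convexity, we get
$$\langle g,Ag\rangle\le2\theta\|g\|_\infty\|g\|_1.\tag{3.1}$$

Let
$$Q=\{I+L(I-P)\}^{-1}=\frac1{1+L}\sum_{j\ge0}\Big(\frac L{1+L}\Big)^jP^j,\qquad D=I-Q.$$
Both $Q$ and $Q^*$ are Markov operators preserving $\pi$. Let $Y_0,Y_1,\dots$ be the stationary chain with operator $Q$. The inverse of $D$ on $L_0^2$ is $H=I+G/L$, and we put $H1=0$. Thus
$$(H+H^*)g=2(g-\pi g)+Ag.\tag{3.2}$$
It follows that
$$V(u,v):=\langle u,v\rangle-\langle Qu,Qv\rangle=\langle Du,Dv\rangle+\langle Du,ADv\rangle .\tag{3.3}$$
Since $\mathrm E\{u(Y_1)-u(Y_0)\}^2=V(u,u)+\|Du\|^2$, we obtain
$$V(u,u)\le2\|Du\|^2,\qquad \|Du\|^2\le \mathrm E\{u(Y_1)-u(Y_0)\}^2\le3\|Du\|^2.\tag{3.4}$$

For $v\in L_0^2$ we have $\|v+L(I-P)v\|^2\ge(1+L^2/\|G\|^2)\|v\|^2$. So $Q$ is a strict contraction on $L_0^2$. By Riesz–Thorin interpolation, the operators $g\mapsto Q^ng-\pi g$ decay geometrically in $L^p$ for each $1<p<\infty$. Therefore $H$, $H^*$ and $A$ preserve $\mathcal L=\bigcap_{p<\infty}L^p(\pi)$.

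The first lemma is classical. It describes the filling scheme of Chacon and Ornstein [1] in terms of optimal stopping. Part (i) is a discrete Lewy–Stampacchia inequality, and part (ii) is Hopf's maximal inequality.

**LEMMA 3.1.** *Let $\varphi\in\mathcal L$ and $c>0$. There is a least function $v=M_c\varphi$ in $\mathcal L$ such that $v\ge\varphi$ and $Dv\ge-c$. Moreover:*

(i) *$Dv=-c$ on $\{v>\varphi\}$, and $Dv\le D\varphi$ on $\{v=\varphi\}$;*

(ii) *$c\,\pi(v>\varphi)\le-\int_{\{v>\varphi\}}D\varphi\,d\pi$;*

(iii) *$\|Dv\|\le\|D\varphi\|$.*

*The same holds with $Q^*$ in place of $Q$.*

PROOF. Put $v_0=\varphi$ and $v_{n+1}=\max(\varphi,Qv_n-c)$. This sequence increases. It is bounded by $\mathrm E[\sup_i(|\varphi(Y_i)|-ci)_+\mid Y_0]$, whose $p$th moment is at most $\sum_i\pi[(|\varphi|-ci)_+^p]<\infty$. Its limit satisfies $v=\max(\varphi,Qv-c)$ and, by induction, lies below every competitor. This equation and $Qv\ge Q\varphi$ give (i).

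Every integrable $o\ge0$ satisfies
$$\int_{\{o>0\}}Do\,d\pi\ge\pi o-\pi Qo=0.\tag{3.5}$$
Taking $o=v-\varphi$ gives (ii). By (i), $(Dv+c)(D\varphi-Dv)\ge0$. Integration gives $\|Dv\|^2\le\langle Dv,D\varphi\rangle$, and (iii) follows. ∎

Call $b\in\mathcal L$ a *$p$-tent* if
$$b\ge0,\qquad |Db|\le3,\qquad \pi(b>0)\le p.$$
The function $Db$ has mean zero and is nonpositive off $\{b>0\}$. Together with (3.1), this shows that a $p$-tent satisfies
$$\|Db\|_1\le6p,\qquad\|Db\|^2\le18p,\qquad\langle Db,ADb\rangle\le36\,\theta p.\tag{3.6}$$

Multiplying a tent by $R$ multiplies $\|Db\|^2$ by $R^2$. The next lemma shows that, after a bounded part and a rare part are removed, the product has a majorant whose cost is only of order $R$. The majorant is built by filling both forwards and backwards in time.

**LEMMA 3.2.** *Let $b$ be a $p$-tent with $|Db|\le1$, and let $s\ge4$. Then $b=h+h'+h''$, where all three terms are $p$-tents and*
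$$h'\le s,\qquad\pi(h''>0)\lesssim p/s^2 .$$
*Further, for every $R\ge2$ with $Rp<1$ there is $d\in\mathcal L$ such that*
$$d\ge Rh/2,\qquad\|Dd\|^2\lesssim Rp,\qquad\pi(d>0)\lesssim Rp.\tag{3.7}$$

PROOF. Let $\chi$ be the indicator of $\{b>0\}$ and put $w=2\chi+A\chi$. Then $\|w\|^2\le9p$. Define
$$z_0=2|w|+2,\qquad y=M_1\big((b-z_0)_+\big),\qquad z=b-y.$$
Minimality gives $0\le y\le b$. Hence $0\le z\le\min(b,z_0)$ and $Dz\le2$. It follows that $D\big((z-s)_+\big)\le2$ as well. Set
$$h=b-M_1z,\qquad h''=M_1\big((z-s)_+\big),\qquad h'=M_1z-h''.$$
Minimality gives $z\le M_1z\le b$ and $0\le h''\le M_1z\le h''+s$. By Lemma 3.1(i), $DM_1z$ and $Dh''$ take values in $[-1,2]$. Thus the three functions are $p$-tents, with $h\le y$ and $h'\le s$.

On $\{h''>0,\ z\le s\}$ we have $Dh''=-1$, while $Dh''\le2$ everywhere. So (3.5) yields
$$\pi(h''>0)\le3\pi(z>s)\le3\pi(|w|>s/4)\lesssim p/s^2.$$

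It remains to construct $d$. Note that the decomposition above does not depend on $R$. Put $\varphi=-RH\chi$, $c=1-R\pi\chi>0$ and $o=M_c\varphi-\varphi$. By Lemma 3.1(i), the function
$$\chi_1=R\chi-Do=R\pi\chi-DM_c\varphi$$
takes values in $[0,1]$ and equals $1$ on $\{o>0\}$. Its integral is at most $Rp$. Hence $\pi(o>0)\le Rp$ and $\|\chi_1\|^2\le Rp$. The same construction with $Q^*$ gives $o^*\ge0$ and $\chi_2=R\chi-D^*o^*$, with the same bounds.

We claim that $o\ge(R-1)b$. The function $e=(R-1)b-o$ is nonpositive off $\{b>0\}$, and $De\le0$ on that set. So $e_+\le Qe_+$. The two sides have the same integral, whence $De_+=0$ and $e_+$ is constant. The constant is zero because $\pi(b=0)>0$.

Now let $d_0=o+o^*-Rw$. Up to additive constants, (3.2) gives
$$d_0=H(R\chi-\chi_1)+H^*(R\chi-\chi_2)-Rw=H(\chi_2-\chi_1)-(2\chi_2+A\chi_2).$$
The terms containing $R\chi$ have cancelled, and therefore $\|Dd_0\|\le8(Rp)^{1/2}$.

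Put $d_1=(d_0-R)_+$. Truncation does not increase increments, so (3.4) gives $\|Dd_1\|^2\lesssim Rp$. Also
$$\{d_1>0\}\subset\{o>0\}\cup\{o^*>0\}\cup\{w<-1\},\qquad d_1\ge\frac R2(b-z_0)_+ .$$
In particular $\pi(d_1>0)\lesssim Rp$.

Finally take $d=M_{R/2}d_1$. By the minimality of $y$ we have $2d/R\ge y\ge h$. Lemma 3.1(iii) bounds $\|Dd\|$. Lemma 3.1(ii) and the Cauchy–Schwarz inequality give $\pi(d>d_1)\le4\|Dd_1\|^2/R^2$. This proves (3.7). ∎

In what follows, $\tilde Y_n$ has the same conditional law as $Y_n$ given $Y_0$, and is conditionally independent of the chain given $Y_0$. We next show that the randomness created in $\ell^2$ steps is controlled by the displacement in $\ell$ steps.

**LEMMA 3.3.** *Let $\psi$ be square integrable with values in a separable Hilbert space, let $\ell$ be a positive integer, and let $n=\ell^2$. Then*
$$\mathrm E|\psi(Y_n)-\psi(\tilde Y_n)|^2\le\min\Big\{4n\|D\psi\|^2,\ 12\max_{i\le\ell}\mathrm E|\psi(Y_i)-\psi(Y_0)|^2\Big\}.$$

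PROOF. Denote the left side by $N(\psi)^2$. Then $N$ is a seminorm, and
$$N(\psi)^2=2(\|\psi\|^2-\|Q^n\psi\|^2)=2\sum_{i<n}V(Q^i\psi,Q^i\psi).$$
The first bound follows from (3.4), applied to each coordinate.

Let $\omega^2$ be the maximum in the second bound, and put $\bar\psi=\ell^{-1}\sum_{i<\ell}Q^i\psi$. Then $\|\psi-\bar\psi\|\le\omega$ and $\|D\bar\psi\|=\|\psi-Q^\ell\psi\|/\ell\le\omega/\ell$. Hence $N(\psi)\le N(\psi-\bar\psi)+N(\bar\psi)\le(\sqrt2+2)\omega$. ∎

We can now show that $h$ is almost orthogonal to all tents of much larger size.

**LEMMA 3.4.** *Let $0<p\le q\le24$. Let $a$ be a $q$-tent and let $h$ be as in Lemma 3.2. Then*
$$|\langle Da,ADh\rangle|\lesssim(p/q)^{1/20}(pq)^{1/2}.$$

PROOF. Put $\eta=(p/q)^{1/2}$. If $\eta\ge24^{-2}$, the assertion follows from (3.6). Otherwise choose
$$R=\eta^{-3/2},\qquad\ell=\lceil\eta^{-1/5}\rceil,\qquad n=\ell^2.$$
Then $R\ge2$ and $Rp=\eta^{1/2}q<1$, so there is a function $d$ satisfying (3.7). Since $|\langle Da,Dh\rangle|\le18p$, by (3.3) it suffices to bound $V(a,h)$.

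For $u\in L^2$ consider the martingale sum
$$S_u=\sum_{i<n}\{u(Y_{i+1})-Qu(Y_i)\}=u(Y_n)-u(Y_0)+\sum_{i<n}Du(Y_i).\tag{3.8}$$
We have $\mathrm ES_aS_h=nV(a,h)$ and $\mathrm ES_h^2\lesssim np$. The increment $h(Y_1)-h(Y_0)$ vanishes outside an event of probability at most $2p$. By (3.4) and Cauchy–Schwarz, its mean absolute value is $\lesssim p$. With (3.6), this gives $\mathrm E|S_h|\lesssim np$.

Put $Z=a(Y_n)-a(\tilde Y_n)$. Lemma 3.3 gives $\mathrm EZ^2\lesssim nq$. Since $\mathrm E(S_h\mid Y_0,\tilde Y_n)=0$ and $|Da|\le3$,
$$n|V(a,h)|\lesssim \mathrm E|ZS_h|+n^2p.\tag{3.9}$$
We split the expectation according to the size of $Z$.

*The event $|Z|>d(Y_n)$.* Since $0\le h\le2d/R$,
$$|S_h|\le\frac2R\sum_{i<n}\{d(Y_{i+1})+Qd(Y_i)\}\le\frac{4n}Rd(Y_n)+W,$$
where
$$W=\frac2R\sum_{i<n}\big\{|d(Y_{i+1})-d(Y_n)|+|Qd(Y_i)-d(Y_n)|\big\}.$$
By (3.4), each summand has $L^2$ norm $\lesssim n\|Dd\|$. Thus $(\mathrm EW^2)^{1/2}\lesssim n^2(p/R)^{1/2}$, and
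$$\mathrm E[\,|ZS_h|;|Z|>d(Y_n)]\le\frac{4n}R\mathrm EZ^2+\mathrm E|Z|W\lesssim\frac{n^2q}R+n^{5/2}\Big(\frac{pq}R\Big)^{1/2}.\tag{3.10}$$

*The event $|Z|\le d(Y_n)$.* For real $x$ and $t>0$, let $\Phi(x,t)\in L^2(\mathbb R)$ be the positive multiple of $\exp\{-(\cdot-x)^2/(2t^2)\}$ which has norm $t$. Put $\Phi(x,0)=0$. For $t,t'>0$, a Gaussian integral gives
$$|\Phi(x,t)-\Phi(x',t')|^2=(t-t')^2+2tt'(1-\beta e^{-\zeta}),$$
where
$$\beta^2=\frac{2tt'}{t^2+t'^2},\qquad\zeta=\frac{(x-x')^2}{2(t^2+t'^2)}.$$
Consequently, for all $t,t'\ge0$,
$$\tfrac1{20}\min\{(x-x')^2,t^2\}\le|\Phi(x,t)-\Phi(x',t')|^2\le2(t-t')^2+(x-x')^2\chi_{\{t>0\}}.\tag{3.11}$$
Indeed, the case $tt'=0$ is immediate. The upper bound follows from $1-\beta e^{-\zeta}\le1-\beta^2+\zeta$. For the lower bound, the term $(t-t')^2$ suffices unless $t/2\le t'\le2t$. In that range $2tt'\ge t^2$ and $\zeta\ge(x-x')^2/(10t^2)$, and we use $1-e^{-\zeta}\ge\frac12\min(\zeta,1)$.

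Apply the second bound of Lemma 3.3 to $\psi=\Phi(a,d)$. For $i\le\ell$, (3.4) and (3.7) give $\mathrm E\{d(Y_i)-d(Y_0)\}^2\lesssim\ell^2Rp$. By (3.8) with $i$ in place of $n$, the increment $a(Y_i)-a(Y_0)$ differs by at most $3\ell$ from a martingale sum whose second moment is $\lesssim\ell q$. Hence
$$\mathrm E[\{a(Y_i)-a(Y_0)\}^2;\,d(Y_0)>0]\lesssim\ell q+\ell^2Rp.$$
Now (3.11) yields $\mathrm E\min\{Z^2,d(Y_n)^2\}\lesssim\ell q+\ell^2Rp$. Therefore
$$\mathrm E[\,|ZS_h|;|Z|\le d(Y_n)]\lesssim(\ell q+\ell^2Rp)^{1/2}(np)^{1/2}.\tag{3.12}$$

Combining (3.9), (3.10) and (3.12), we find
$$\frac{|V(a,h)|}{(pq)^{1/2}}\lesssim\ell^2\eta+\frac{\ell^2}{\eta R}+\frac{\ell^3}{R^{1/2}}+\frac1{\ell^{1/2}}+\eta R^{1/2}.$$
The five terms have orders $\eta^{3/5}$, $\eta^{1/10}$, $\eta^{3/20}$, $\eta^{1/10}$ and $\eta^{1/4}$. This proves the lemma. ∎

## 4. Variance of estimators based on delta-sequences

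**THEOREM 4.1.** *There is an absolute constant $C$ such that, for every stationary Markov process as in Section 2 satisfying* (A), *and every Borel set $U$ with $\pi(U)>0$,*
$$1+\kappa(U)\le1+\tau(U)\le C\{1+\kappa(U)\}.$$

PROOF. First let $U$ be the whole line. Take a bounded $g\ge0$ with $\|g\|=1$ and put $\varphi=-Hg$, so that $D\varphi=\pi g-g\le1$. We decompose $\varphi$ at dyadic heights, in the manner of Calderón and Zygmund. For $k\ge0$ let
$$v_k=M_{2^k}\varphi,\qquad\Omega_k=\{v_k>\varphi\},\qquad b_k=2^{-k-2}(v_k-v_{k+1}).$$
The functions $v_k$ decrease, equal $\varphi$ for large $k$, and satisfy $-2^k\le Dv_k\le1$. Thus $b_k\ge0$, $|Db_k|\le1$, $b_k$ vanishes off $\Omega_k$, and
$$g-\pi g=-Dv_0+4\sum_k2^kDb_k,\tag{4.1}$$
where the sum is finite.

Lemma 3.1(ii) gives $2^k\pi(\Omega_k)\le\int_{\Omega_k}g\,d\pi$. Hence $\pi(\Omega_k)\le2^{1-k}\int_{\{g>2^{k-1}\}}g\,d\pi$, and summation gives $\sum_k4^k\pi(\Omega_k)\le8$. Put
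$$\mu_k=\sum_i2^{-|i-k|}4^i\pi(\Omega_i),\qquad p_k=4^{-k}\mu_k.$$
These numbers are positive unless the sum in (4.1) vanishes. They satisfy
$$\pi(\Omega_k)\le p_k,\qquad\sum_k\mu_k\le24,\qquad p_k\le2^{-(k-j)}p_j\quad(j\le k).$$

Fix $s\ge4$ and split the $p_k$-tent $b_k$ as $h_k+h'_k+h''_k$ by Lemma 3.2. Write $[u]^2=\langle u,Au\rangle$, and let $j\le k$. We treat the three parts in turn.

By (3.6) and Lemma 3.4,
$$|\langle Dh_j,ADh_k\rangle|\lesssim(p_jp_k)^{1/2}\min\{\theta,2^{-(k-j)/20}\}\le(p_jp_k)^{1/2}\theta^{1/2}2^{-(k-j)/40}.$$
Therefore
$$\Big[\sum_k2^kDh_k\Big]^2\lesssim\theta^{1/2}\sum_{j\le k}(\mu_j\mu_k)^{1/2}2^{-(k-j)/40}\lesssim\theta^{1/2}.$$

Since $0\le h'_j,h'_k\le s$, the definition of $V$ gives $|V(h'_j,h'_k)|\le s^2p_k$. So (3.3) and (3.6) give
$$|\langle Dh'_j,ADh'_k\rangle|\lesssim(p_jp_k)^{1/2}\min\{\theta,s^22^{-(k-j)/2}\}.$$
Summing as before, we get $[\sum_k2^kDh'_k]^2\lesssim s\theta^{1/2}$.

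Finally, (3.6) gives $|\langle Dh''_j,Dh''_k\rangle|\le3\|Dh''_k\|_1\lesssim p_k/s^2$. As $\|A\|=1$,
$$\Big[\sum_k2^kDh''_k\Big]^2\le\Big\|\sum_k2^kDh''_k\Big\|^2\lesssim s^{-2}\sum_k4^kp_k\lesssim s^{-2}.$$

Also $[Dv_0]^2\le2\theta$ by (3.1). Hence (4.1) yields $[g]^2\lesssim(s\theta^{1/2}+s^{-2})\|g\|^2$. This extends to all of $L^2$ by taking positive and negative parts and by density. Since $\|A\|=1$, we conclude that
$$1\le C'(s\theta^{1/2}+s^{-2})\qquad\text{for all }s\ge4,$$
with $C'$ absolute. Choosing $s$ so that $C's^{-2}\le\frac12$ gives $\theta\ge1/C_0$ for an absolute constant $C_0$. This is the assertion for the whole line.

Now let $0<\pi(U)<1$. The process observed at its successive visits to $U$ is Markov, with operator $P_U$ and stationary law $\pi_U=\pi(\cdot\mid U)$. Let $g_0\in L^2_0$ vanish off $U$, and put $u=Gg_0$. Start the process at time $0$ in $U$, and let $T\ge1$ be its first return time. Since $u=Pu$ off $U$,
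$$u(x)-g_0(x)=\mathrm E_x\,u(X_{i\wedge T}),\qquad i\ge1.$$
Decomposition according to the last visit to $U$ gives
$$\pi(U)\sum_{i\ge0}\mathrm E_{\pi_U}[\,|u(X_i)|;T>i]\le\|u\|_1.$$
We may therefore let $i\to\infty$, and obtain $(I-P_U)u=g_0$ on $U$.

Thus $I-P_U$ maps $L^2_0(\pi_U)$ onto itself. It is also injective there, because a Hilbert space contraction and its adjoint have the same fixed vectors. So $P_U$ satisfies (A). Moreover, if $F(g)=2\langle g,Gg\rangle$ and $F_U$ is the corresponding form for $P_U$, then $F_U(g_0)=F(g_0)/\pi(U)$.

Put $K=1+\kappa(U)$. For $B\subset U$ and $t=\pi_U(B)$,
$$F(\chi_B-t\chi_U)\le2(1-t)^2F(\chi_B)+2t^2F(\chi_{U\setminus B})\le2K\pi(U)\,t(1-t).$$
The case already proved, applied to $P_U$, gives $F(g_0)\le2C_0K\|g_0\|^2$. Any $g$ vanishing off $U$ is a sum $g_0+c\chi_U$ of two uncorrelated terms. Hence
$$F(g)\le2F(g_0)+2c^2F(\chi_U)\le4C_0K\operatorname{Var}g.$$
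By (2.2), the theorem holds with $C=4C_0$. ∎

**COROLLARY 4.2.** *Assume* (A). *If $\delta_m(x-\cdot)\in L^2(\pi)$ vanishes off $U$, then for every $n$*
$$n\operatorname{Var}\hat f_{nm}(x)\le\Big\{2C(1+\kappa(U))+\frac{8\|G\|^2}n\Big\}\operatorname{Var}\delta_m(x-X_1).$$

PROOF. By (2.1), the standard deviation of $\sum_{i\le n}g(X_i)$ is at most $n^{1/2}\sigma(g)+2\|Gg\|$. Apply Theorem 4.1. ∎

*Remark.* Suppose that $\{\delta_m\}$ is of positive type $\alpha$ and $f\in\operatorname{Lip}\lambda$, in the sense of [11]. Formulas (4.5)–(4.7) there give $\mathrm E\delta_m^2(x-X_1)=O(m)$ and a bias $O(m^{-\alpha\lambda})$, uniformly in $x$. For $n\ge\|G\|^2$ we obtain
$$\sup_x\mathrm E\{\hat f_{nm}(x)-f(x)\}^2\le c\{(1+\kappa)m/n+m^{-2\alpha\lambda}\},$$
where $c$ depends only on $f$ and $\{\delta_m\}$. For such $n$, the factor $1+4(r\rho)^{1/2}/(1-\rho^{1/2})$ of [11] is thus replaced by a multiple of $1+\kappa$.

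## 5. Examples

An irreducible aperiodic finite chain gives a process with a density which satisfies $(D_0)$. Replace the states by disjoint unit intervals, and at each step choose a fresh uniform position in the current interval. If $\bar g$ is obtained by averaging $g$ over each interval, then
$$\sigma^2(g)=\sigma^2(\bar g)+\|g-\bar g\|^2.\tag{5.1}$$
Finite chains below are understood in this way.

*Example 5.1.* On a cycle of $T$ states, stay put or advance one state, each with probability $\frac12$. On the nonconstant characters, $G$ has eigenvalues $2/(1-\omega)$, where $\omega^T=1$ and $\omega\ne1$. All of these have real part $1$. Hence $\sigma^2(g)=\operatorname{Var}g$ for every $g$, and $\tau=\kappa=1$. But $\|G\|$ and the mean time needed to leave half of the cycle are of order $T$. So bounds through relaxation or hitting times cannot give Theorem 4.1.

*Example 5.2.* The observed process itself must be Markov. Let $\{\xi_i\}$ be a symmetric stationary chain on $\{-1,1\}$ with $\mathrm E\xi_0\xi_i=\gamma^i$, where $0<\gamma<1$. For $N>1$ put $h(x)=\operatorname{sgn}(x)\min(|x|^{-1/2},N)$. Given $\{\xi_i\}$, let the $X_i$ be independent with densities $\frac12(1+\xi_ih/N)$ on $[-1,1]$. Then $\pi$ is uniform, and
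$$\sigma^2(g)=\operatorname{Var}g+\frac{2\gamma}{(1-\gamma)N^2}\langle g,h\rangle^2.$$
Here $\|h\|^2=1+2\log N$. Also $|\langle\chi_B,h\rangle|\le2\pi(B)^{1/2}$. Applying this to $B$ or to its complement gives $\langle\chi_B,h\rangle^2\le8\operatorname{Var}\chi_B$. Hence
$$\liminf_{\gamma\to1}\frac{1+\tau}{1+\kappa}\ge\frac{1+2\log N}8,$$
which is unbounded in $N$.

*Example 5.3.* The constant in Theorem 4.1 is at least $4$, even when $U$ is the whole line. Fix $N$ and rational $x,\varepsilon\in(0,1)$. Put $q_i=\varepsilon x^{i-1}$ for $1\le i\le N$. Choose an integer $\ell$ such that all $\Lambda_i=\ell/q_i$ are integers.

The chain moves along two one-way roads. The circular main road has sections of $\Lambda_1,\dots,\Lambda_N$ states, followed by a last section of $T$ states. The side road has $N$ sections of $\ell$ states each. The chain advances one state at a time, with the following choices.

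- After the last main section it enters the side road with probability $\varepsilon$, and otherwise enters main section $1$.
- After side section $i<N$ it continues on the side road with probability $x$, and otherwise enters main section $i+1$.
- After side section $N$ it enters the last main section.

Choose $T$ so that the length of the main road is a large prime. The chain is then aperiodic.

Let $J$ be the number of side sections used in one tour, so that $\mathrm P(J\ge i)=q_i$. If $g$ has averages $s_i$ and $t_i$ on the $i$th side and main sections, the sum of $\bar g$ over a tour is
$$\Sigma(g)=\text{const}+\sum_i(\ell s_i-\Lambda_it_i)\chi_{\{J\ge i\}}.$$
Tours are independent. With $\mu$ the mean tour length, we have $\sigma^2(\bar g)=\mu^{-1}\operatorname{Var}\Sigma(g-\pi g)$.

Let $g=\chi_B$ with $\pi(B)\le\frac12$, and put $K=\ell(1+x)/(1-x)$. The side and main contributions have opposite signs. Dropping their product from the second moment and summing geometric series, we get
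$$\operatorname{Var}\Sigma(\chi_B)\le K\sum_i(\ell q_is_i+\Lambda_it_i)\le\frac{K\mu\pi(B)}{1-\varepsilon}.$$
Both $\operatorname{Var}\Sigma(\chi_B)$ and $\operatorname{Var}\Sigma(1)$ are also bounded independently of $T$ and $B$. Use the displayed bound when $\pi(B)\le\mu^{-1/2}$, and this uniform bound otherwise. By (5.1),
$$\limsup_{T\to\infty}\kappa\le1+K/(1-\varepsilon).$$

Next take $g=q_i^{-1/2}$ on side section $i$, $g=-q_i^{1/2}$ on main section $i$, and $g=0$ on the last section. Then $\mu\|g\|^2\le2\ell N$ and $\pi g=O(1/T)$. The random part of $\Sigma(g)$ vanishes unless $J\ge1$, so
$$\operatorname{Var}\Sigma(g)\ge4\ell^2(1-\varepsilon)\sum_{i,j}x^{|i-j|/2}.$$
Let $T$, $\ell$ and $N$ tend to infinity in this order, and then let $\varepsilon\to0$. The resulting lower bound for $(1+\tau)/(1+\kappa)$ is $2(1+\sqrt x)^2/(1+x)$, which tends to $4$ as $x\to1$.

## 6. Reversible processes

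When $P=P^*$, the level-set method of Maz'ya [8] is available. Combined with a convolution identity, it gives the exact constant.

**THEOREM 6.1.** *If the process is reversible and satisfies* (A), *then*
$$1+\tau\le2(1+\kappa).$$
*The constant $2$ cannot be reduced, even under Doeblin's condition.*

PROOF. Put $\mathcal E(u,v)=\langle u,(I-P)v\rangle$ and $k=(1+\kappa)/2$. By (2.2) and Cauchy–Schwarz, every standardized indicator $e=(\chi_B-\pi(B))/(\operatorname{Var}\chi_B)^{1/2}$ satisfies
$$\langle e,v\rangle^2\le\langle e,Ge\rangle\,\mathcal E(v,v)\le k\,\mathcal E(v,v),\qquad v\in L^2.\tag{6.1}$$
Since $1+\tau=2\|G\|$, it suffices to prove that $\|u\|^2\le2k\,\mathcal E(u,u)$ for nonzero simple $u\in L^2_0$.

Write $u=\sum_i\nu_ie_i$, where $\nu_i>0$ and the $e_i$ are the standardized indicators of the nested upper level sets $B_i$ of $u$. With $y_i=\log\{\pi(B_i)/(1-\pi(B_i))\}$, we have
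$$\langle e_i,e_j\rangle=e^{-|y_i-y_j|/2}.$$
Also $\mathcal E(e_i,e_j)\ge0$, because increments of nested indicators never have opposite signs. Put $m_i=\nu_i\mathcal E(e_i,u)>0$. Then $\sum_im_i=\mathcal E(u,u)$. For any real $x_i$, the inequality $2x_ix_j\le x_i^2+x_j^2$ shows that $v=\sum_ix_i\nu_ie_i$ satisfies $\mathcal E(v,v)\le\sum_ix_i^2m_i$.

Let $r_i=\nu_i^2/m_i$ and $\Psi(y)=\sum_ir_ie^{-|y-y_i|}$. Fix $j$ and choose $x_i=\nu_i\langle e_i,e_j\rangle/m_i$. Then $\langle e_j,v\rangle=\Psi(y_j)$ and $\mathcal E(v,v)\le\Psi(y_j)$. So (6.1) gives $\Psi(y_j)\le k$. The function $\Psi$ is convex between consecutive $y_i$ and decreases away from their range. Hence $\Psi\le k$ everywhere.

Comparison of Fourier transforms shows that
$$e^{-|y|/2}=\frac12e^{-|y|}+\frac38\int_{-\infty}^\infty e^{-|y-z|}e^{-|z|/2}\,dz.$$
The right side is a positive mixture of translates of $e^{-|y|}$, of total mass $2$. Therefore $\sum_ir_i\langle e_i,e_j\rangle\le2k$ for each $j$. Since $2\nu_i\nu_j\le m_ir_j+m_jr_i$,
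$$\|u\|^2=\sum_{i,j}\nu_i\nu_j\langle e_i,e_j\rangle\le\sum_jm_j\sum_ir_i\langle e_i,e_j\rangle\le2k\,\mathcal E(u,u).$$
This proves the inequality.

For sharpness, take a birth and death chain on $\{0,\dots,N\}$. Let $B_i=\{0,\dots,i-1\}$, and choose $\pi$ so that $y_i=i\varepsilon$ for $1\le i\le N$. Put
$$\pi(i)P(i,i-1)=\pi(i-1)P(i-1,i)=\operatorname{Var}\chi_{B_i}/T,$$
where $T$ is so large that all holding probabilities are positive. Then $\mathcal E(e_i,e_i)=1/T$, and $\mathcal E(e_i,e_j)=0$ for $i\ne j$. In the notation of (5.1),
$$\langle g,Gg\rangle=T\sum_i\langle g,e_i\rangle^2+\|g-\bar g\|^2.$$
Hence $(1+\tau)/(2T)$ is at least the largest eigenvalue of the matrix $(e^{-\varepsilon|i-j|/2})$. This eigenvalue tends to $\coth(\varepsilon/4)$ as $N\to\infty$.

Let $e$ be any standardized indicator. Passing to the complement if necessary, assume that its set has log odds $y\ge0$. The correlation of two events of given probabilities is largest when they are nested. So
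$$-e^{-|y+y_i|/2}\le\langle e,e_i\rangle\le e^{-|y-y_i|/2}.$$
Thus $\sum_i\langle e,e_i\rangle^2\le\sum_ie^{-|y-i\varepsilon|}\le\coth(\varepsilon/2)$, and $(1+\kappa)/2\le T\coth(\varepsilon/2)+1$. Let $T\to\infty$ and then $N\to\infty$. Since $\coth(\varepsilon/4)/\coth(\varepsilon/2)\to2$ as $\varepsilon\to0$, the proof is complete. ∎

*Remark.* We have not determined the best constant in Theorem 4.1. Nor do we know whether the same comparison holds between the exact variances at each fixed sample size, without the term $\|G\|^2/n$ of Corollary 4.2.
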